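# Kharitonov-Like Bounds for the Hankel Singular Values of Interval Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ belong to a proper real interval plant whose denominators have fixed degree and are Hurwitz stable. Its Hankel singular values are shown to be dominated by those of the sixteen Kharitonov plants $P_\mu$:
$$\sigma_{256k+1}(P)\le 9\max_\mu\sigma_{k+1}(P_\mu),\qquad k=0,1,2,\dots$$
The constants do not depend on the order, and neither can be replaced by 1. The bound extends to sensitivity functions of strictly proper interval plants under any robustly stabilizing controller, with an index shift at most proportional to the controller order. It also extends to robustly stable networks of identical strictly proper blocks with a normal coupling matrix. For an interval polynomial of fixed degree, the number of unstable roots of a member is at most the sum of these numbers over the four Kharitonov polynomials, and equality can occur.

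**Keywords:** Interval Systems, Kharitonov's Theorem, Hankel Singular Values, Model Reduction, Root Distribution, Sensitivity Functions.

## 1 Introduction

Kharitonov's theorem [1] decides the Hurwitz stability of a real interval polynomial from four of its members, however large the degree. The edge theorem [2] treats polytopes, at the price of testing segments. Several performance questions also have finite tests. Sixteen Kharitonov plants determine the worst $H_\infty$ norm of a stable interval plant [3], stabilization by a first-order controller [4], and the outer boundary of the Nyquist envelope [5]. Wang [6] obtained vertex tests for binary forms in two interval polynomials, and located the worst $H_\infty$ norm of the unity-feedback sensitivity function among twelve vertices.

These results concern stability or properties of the frequency response taken one frequency at a time. They do not say whether the vertices also govern the dynamic complexity of the family, that is, the number of states needed to model a member to a given accuracy. This is measured by the Hankel singular values [7, 8]. For strictly proper plants of order $n$, the $H_\infty$ vertex theorem bounds the largest of them by its vertex maximum only up to a factor $2n$, and it gives no information on their decay. Existing reduction methods for uncertain systems include interval Routh–Padé approximation [9] and structured Gramians [10]. The latter give guaranteed errors, but require solutions of matrix inequalities for the whole family.

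This paper shows that the sixteen Kharitonov plants control the entire sequence of Hankel singular values of a stable interval plant, up to two absolute constants (Theorem 1). An exact Kharitonov vertex theorem is false, even for the largest singular value. We then treat linear fractional families, numbers of unstable roots, model reduction, networks and dynamic controllers. Criteria for all members of an interval polynomial to have the same root distribution are known [11]; our inequality also applies when the distribution varies.

The proof realizes a member as essentially a compression of a $2\times2$ system whose eigenvalues are two more extreme members. This combines a frequency-dependent form of Halmos's dilation [12] with the linearity of the Hermite form in the even part of a polynomial, familiar from Bezoutian proofs of Kharitonov's theorem [13]. Polynomial descriptions of Hankel operators are developed in [14]. The main step, Lemma 4, removes the frequency dependence of the dilation at a cost independent of its degree.

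## 2 Main Results

A polynomial is *Hurwitz* if it is nonzero and all its roots have negative real part. A rational matrix is *stable* if it is proper and all its poles have negative real part. Put $F^\sim(s)=F(-\bar s)^*$, so that $F^\sim=F^*$ on the imaginary axis. A square stable rational matrix that is unitary on the axis is *inner*. A scalar one is a *Blaschke product*.

Give $L^2$ of the imaginary axis the inner product $\langle u,v\rangle=\frac1{2\pi}\int v^*u\,d\omega$. Let $H^p$ and $H^p_-$ be the Hardy spaces of the right and left half planes. The Hankel operator of a stable $G$ is
$$\mathcal H_G:H^2_-\to H^2,\qquad \langle\mathcal H_Gu,v\rangle=\langle Gu,v\rangle .$$
Its singular values, continued by zeros, are $\sigma_1(G)\ge\sigma_2(G)\ge\cdots$. For $\gamma\ge0$ put
$$n_\gamma(G)=\#\{i:\sigma_i(G)>\gamma\}.$$

We use three standard consequences of the min-max principle. Compression does not increase this count. A perturbation of rank $r$ changes it by at most $r$. Restricting the two arguments of $\langle\mathcal H_Gu,v\rangle$ to subspaces of codimensions $r_1,r_2$ lowers it by at most $r_1+r_2$.

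For a real interval polynomial $\Gamma=\{\sum q_is^i:q_i^-\le q_i\le q_i^+\}$, set
$$K=q_0^-+q_1^-s+q_2^+s^2+q_3^+s^3+q_4^-s^4+\cdots,$$
$$\Delta_1=\sum_i(q_{2i}^+-q_{2i}^-)(-s^2)^i,\qquad \Delta_2=\sum_i(q_{2i+1}^+-q_{2i+1}^-)(-s^2)^i .$$
Every $p\in\Gamma$ can be written with real even polynomials $x_1,x_2$ as
$$p=K+x_1+sx_2,\qquad 0\le x_l(j\omega)\le\Delta_l(j\omega)\quad(\omega\in\mathbf R).\tag{1}$$
Replacing $x_l$ by $0$ or $\Delta_l$ gives another member of $\Gamma$. Doing so for both $l$ gives the four *Kharitonov polynomials*.

An *interval plant* is a family $\{N/D:N\in\Gamma_N,\ D\in\Gamma_D\}$ in which all $D$ have the same degree $n$ and all $N$ have degree at most $n$. Pairing the Kharitonov polynomials of $\Gamma_N$ and $\Gamma_D$ gives the *Kharitonov plants* $P_1,\dots,P_{16}$. Vertices are always listed with repetition if some coincide.

**Lemma 1** (Kharitonov [1]). *All members of a real interval polynomial of fixed degree are Hurwitz if and only if its four Kharitonov polynomials are.*

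**Lemma 2** (Adamjan–Arov–Krein [7]). *For a stable scalar $G$,*
$$\sigma_{k+1}(G)=\min\|G-R-Q\|_\infty=\min\sigma_1(G-R),$$
*where $R$ ranges over stable functions of degree at most $k$, and $Q$ over $H^\infty_-$.*

For complex polynomials $a,c$, let $\ell(c)$ be the number of roots of $c$ in the open left half plane. Let $\delta(a,c)$ be the degree of the rational function $a/c$ in lowest terms. By convention $\ell(0)=0$, and $\delta(a,c)=0$ if $a=0$ or $c=0$. Define
$$\rho(a,c)=2\ell(c)+\delta(a,c).$$
Then $\rho(sa,sc)=\rho(a,c)$, and $\rho(a,c)=0$ for constants $a,c$.

**Lemma 3.** *Let $N_0,D_0,a,c$ be complex polynomials, and let $X$ be a $2\times2$ polynomial matrix with $X^\sim=X$. Put*
$$\mathbf N=N_0I+aX,\qquad \mathbf D=D_0I+cX,$$
*and let $N,D$ be their $(1,1)$ entries. Suppose that $D$ and $\det\mathbf D$ are Hurwitz, and that $G=N/D$ and $\hat G=\mathbf N\mathbf D^{-1}$ are proper. Then*
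$$n_\gamma(G)\le n_\gamma(\hat G)+\rho(a,c).$$

**Proof.** Write $c=c_Lc_R$, with $c_L$ Hurwitz and all roots of $c_R$ in the closed right half plane. The Blaschke products $b_L=c_L^\sim/c_L$ and $b_R=c_R/c_R^\sim$ satisfy
$$b_Rc^\sim=b_Lc,\qquad \deg b_L=\ell(c).$$
If $c=0$, take $b_L=b_R=1$.

At each $s$ the matrices $\mathbf N,\mathbf D,\mathbf D^\sim$ commute. Hence $U=b_R\mathbf D^{-1}\mathbf D^\sim$ is inner, and
$$U^\sim\hat G=\hat GU^\sim=b_R^\sim(\mathbf D^\sim)^{-1}\mathbf N\in H^\infty_- .$$
Thus $\mathcal H_{\hat G}$ vanishes on $U^\sim H_-^2$ and has range orthogonal to $UH^2$. We may regard it as an operator from $\hat{\mathcal K}_-=H^2_-\ominus U^\sim H^2_-$ to $\hat{\mathcal K}_+=H^2\ominus UH^2$. Both spaces are finite dimensional.

Let $e=(1,0)^T$. For $s,t$ in the open right half plane, let $\hat\xi_s\in\hat{\mathcal K}_+$ and $\hat\eta_t\in\hat{\mathcal K}_-$ be the orthogonal projections of the functions
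$$z\mapsto\frac{\mathbf D(s)^*e}{z+\bar s},\qquad z\mapsto\frac{\mathbf D(t)e}{t-z}.$$
Cauchy's formula gives
$$\langle\hat\xi_t,\hat\xi_s\rangle=\frac{e^*\mathbf D(s)[I-U(s)U(t)^*]\mathbf D(t)^*e}{s+\bar t},\qquad
\langle\hat\eta_t,\hat\eta_s\rangle=\frac{e^*\mathbf D(s)^*[I-U(s)^*U(t)]\mathbf D(t)e}{\bar s+t},$$
$$\langle\mathcal H_{\hat G}\hat\eta_t,\hat\xi_s\rangle
=e^*\mathbf D(s)\frac{\hat G(s)-\hat G(t)}{t-s}\mathbf D(t)e
=e^*\frac{\mathbf N(s)\mathbf D(t)-\mathbf D(s)\mathbf N(t)}{t-s}e .$$
The same construction for $G$, with the inner function $b_RD^\sim/D$, gives spaces $\mathcal K_\pm$, vectors $\xi_s,\eta_t$, and the scalar versions of these formulas.

The first row of $\mathbf D$ is $(D,\ cX_{12})$. The first row of $\mathbf DU=U\mathbf D=b_R\mathbf D^\sim$ is $(b_RD^\sim,\ b_LcX_{12})$. The first columns have the same form, with $X_{21}$ in place of $X_{12}$. Therefore
$$\langle\hat\xi_t,\hat\xi_s\rangle-\langle\xi_t,\xi_s\rangle
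=(cX_{12})(s)\,\overline{(cX_{12})(t)}\;\frac{1-b_L(s)\overline{b_L(t)}}{s+\bar t},\tag{2}$$
$$\langle\hat\eta_t,\hat\eta_s\rangle-\langle\eta_t,\eta_s\rangle
=\overline{(cX_{21})(s)}\,(cX_{21})(t)\;\frac{1-\overline{b_L(s)}b_L(t)}{\bar s+t},\tag{3}$$
$$\langle\mathcal H_{\hat G}\hat\eta_t,\hat\xi_s\rangle-\langle\mathcal H_G\eta_t,\xi_s\rangle
=X_{12}(s)X_{21}(t)\,\frac{a(s)c(t)-c(s)a(t)}{t-s}.\tag{4}$$
The fraction in (2) is the reproducing kernel of $H^2\ominus b_LH^2$, so the kernels (2) and (3) have rank at most $\ell(c)$. The fraction in (4) is a Bezoutian, of rank $\delta(a,c)$.

Since $D$ is Hurwitz, the $\xi_s$ span $\mathcal K_+$ and the $\eta_t$ span $\mathcal K_-$. Choose bases $(\xi_{s_i})$ and $(\eta_{t_i})$, and define linear maps by $J_+\xi_{s_i}=\hat\xi_{s_i}$ and $J_-\eta_{t_i}=\hat\eta_{t_i}$. By (2)–(4),
$$\operatorname{rank}(J_\pm^*J_\pm-I)\le\ell(c),\qquad
\operatorname{rank}(J_+^*\mathcal H_{\hat G}J_--\mathcal H_G)\le\delta(a,c).$$
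Each $J_\pm$ is isometric on a subspace of codimension at most $\ell(c)$. Between these subspaces, $J_+^*\mathcal H_{\hat G}J_-$ is unitarily equivalent to a compression of $\mathcal H_{\hat G}$. The min-max principle gives the assertion. ∎

**Lemma 4.** *Let $G_0,G_1$ be stable scalar functions, and let $B$ be a Blaschke product with $G_1-G_0\in BH^\infty$. Let $\Theta$ be a $2\times2$ inner matrix with $B\Theta^\sim\in H^\infty$. Then $\hat G=\Theta\operatorname{diag}(G_1,G_0)\Theta^\sim$ is stable, and*
$$n_{\sqrt3\gamma}(\hat G)\le2n_\gamma(G_0)+2n_\gamma(G_1).$$

**Proof.** Stability follows from $\hat G=G_0I+(G_1-G_0)\Theta\operatorname{diag}(1,0)\Theta^\sim$.

Put $k_i=n_\gamma(G_i)$ and fix $\gamma'>\gamma$. By Lemma 2,
$$G_i=\beta_iQ_i+E_i,\qquad Q_i\in H_-^\infty,\qquad\|E_i\|_\infty<\gamma',$$
where $\beta_i$ is a Blaschke product of degree at most $k_i$, with the poles of the optimal approximant. The inequality is strict, so after a small move of the zeros of $\beta_0$ we may assume that $\beta_0$ and $B$ have no common zero.

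Multiplication by $\Theta$ is unitary on $L^2$. The Hankel singular values of $\hat G$ are therefore those of the form
$$\Lambda(u,v)=\langle G_1u_1,v_1\rangle+\langle G_0u_2,v_2\rangle,\qquad u\in\Theta^\sim H_-^2,\quad v\in\Theta^\sim H^2 .$$
Here $u_1,u_2\in H^2_-$ and $v_1,v_2\in\bar BH^2$. With $\mathcal K=\bar BH^2\cap H_-^2$ we have $L^2=\bar BH^2_-\oplus\mathcal K\oplus H^2$. Split
$$u_1=u'+u'',\quad v_1=v'+v'',\qquad u',v'\in\mathcal K,\quad u''\in\bar BH^2_-,\quad v''\in H^2 .$$
Put $\tilde v=(v',v_2)^T$. Since $v-\tilde v\in H^2$, we have $\Theta\tilde v\in H^2$. Moreover, $(G_1-G_0)u'$ lies in $H^2$ and is orthogonal to $v'$. Hence
$$\Lambda(u,v)=\langle G_1u_1,v''\rangle+\langle(G_1-G_0)u'',v'\rangle+\langle G_0u,\tilde v\rangle.\tag{5}$$

Now impose the conditions
$$u_1\in\bar\beta_1H^2_-,\qquad u_2\in\bar\beta_0H^2_-,\qquad Bv'\in\beta_0\beta_1H^2.\tag{6}$$
They restrict each of $u$ and $v$ to a subspace of codimension at most $k_0+k_1$. Under (6), every $G_i$ in (5) can be replaced by $E_i$, as we check term by term.

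*First term.* The function $\beta_1Q_1u_1$ lies in $H_-^2$ and is orthogonal to $v''$.

*Second term.* For $i=0,1$,
$$\langle\beta_iQ_iu'',v'\rangle=\langle Q_iBu'',\bar\beta_iBv'\rangle=0,$$
because the two arguments on the right lie in $H^2_-$ and $H^2$.

*Third term.* The scalar function $\varphi=u^*\tilde v=(\Theta u)^*(\Theta\tilde v)$ lies in $H^1$. By (6),
$$B\varphi=\bar u_1(Bv')+\bar u_2(Bv_2)\in\beta_0H^1 .$$
As $B$ and $\beta_0$ have no common zero, $\varphi\in\beta_0H^1$. The complex conjugate of $\langle\beta_0Q_0u,\tilde v\rangle$ is $\frac1{2\pi}\int\bar Q_0\bar\beta_0\varphi\,d\omega$. This is the integral of an $H^1$ function over the axis, so it vanishes.

Under (6) we thus have
$$\Lambda(u,v)=\langle E_1u_1,v''\rangle+\langle E_0u'+E_1u'',v'\rangle+\langle E_0u_2,v_2\rangle,$$
and the Cauchy–Schwarz inequality gives
$$|\Lambda(u,v)|\le\gamma'\Big(\|u_1\|\big(\|v''\|+\sqrt2\|v'\|\big)+\|u_2\|\|v_2\|\Big)\le\sqrt3\,\gamma'\|u\|\|v\| .$$
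Hence $n_{\sqrt3\gamma'}(\hat G)\le2(k_0+k_1)$. Let $\gamma'$ decrease to $\gamma$. ∎

**Lemma 5.** *Let $x,\Delta$ be real even polynomials with $0\le x\le\Delta$ on the imaginary axis, and let $N_0,D_0,a,c$ be complex polynomials. Suppose that, for $y\in\{0,x,\Delta\}$, the polynomial $D_0+cy$ is Hurwitz and*
$$G_y=\frac{N_0+ay}{D_0+cy}$$
*is proper. Then*
$$n_{\sqrt3\gamma}(G_x)\le2n_\gamma(G_0)+2n_\gamma(G_\Delta)+\rho(a,c).$$

**Proof.** We may assume $\Delta\ne0$. Take polynomial spectral factorizations
$$x=ff^\sim,\qquad\Delta-x=gg^\sim,\qquad\Delta=hh^\sim,$$
with all roots of $h$ in the closed left half plane. Set
$$\Theta=\frac1h\begin{pmatrix}f&-g^\sim\\ g&f^\sim\end{pmatrix},\qquad B=\frac{h^\sim}h,\qquad X=\begin{pmatrix}f\\ g\end{pmatrix}\begin{pmatrix}f^\sim&g^\sim\end{pmatrix}.$$
The functions $\Theta$, $B$ and $B\Theta^\sim$ have denominator $h$ and are unitary on the axis away from its zeros. They therefore have no poles on the axis or at infinity, and are inner.

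We have $X^\sim=X$, $X_{11}=x$ and $X=\Theta\operatorname{diag}(\Delta,0)\Theta^\sim$. In the notation of Lemma 3,
$$\det\mathbf D=D_0(D_0+c\Delta),\qquad \hat G=\Theta\operatorname{diag}(G_\Delta,G_0)\Theta^\sim .$$
The zeros of $B$ are the zeros of $\Delta$ in the open right half plane, with multiplicity. Hence
$$G_\Delta-G_0=\frac{\Delta\,(aD_0-cN_0)}{D_0(D_0+c\Delta)}\in BH^\infty .$$
Apply Lemma 3 at the level $\sqrt3\gamma$, and then Lemma 4. ∎

**Theorem 1.** *Suppose the four Kharitonov denominators of an interval plant are Hurwitz. Then every member $P$ satisfies*
$$n_{9\gamma}(P)\le16\sum_{\mu=1}^{16}n_\gamma(P_\mu)\qquad(\gamma\ge0).\tag{7}$$
*In particular,*
$$\sigma_{256k+1}(P)\le9\max_\mu\sigma_{k+1}(P_\mu)\qquad(k\ge0).\tag{8}$$

**Proof.** All denominators are Hurwitz by Lemma 1. Using (1), write
$$P=\frac{K_N+x_1+sx_2}{K_D+x_3+sx_4}.$$
As a function of any one of $x_1,\dots,x_4$, this has the form in Lemma 5, with $(a,c)=(1,0),(s,0),(0,1),(0,s)$ respectively. In each case $\rho(a,c)=0$.

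Apply Lemma 5 to $x_1$, then to $x_2$ in both resulting plants, and so on. All intermediate plants belong to the family, and the last sixteen are the $P_\mu$. Each of the four rounds divides the level by $\sqrt3$ and doubles the coefficient. This proves (7).

For (8), take $\gamma=\max_\mu\sigma_{k+1}(P_\mu)$, so that each $n_\gamma(P_\mu)\le k$. ∎

**Remark.** For $k=0$, the Kharitonov plants determine the worst Hankel norm $\sigma_1$ within a factor 9. The exact value can be found from a larger set, whose size grows with the order.

**Theorem 2.** *Under the hypothesis of Theorem 1, the maximum of $\sigma_1(P)$ is attained at a corner of the coefficient box.*

**Proof.** Let one coefficient vary over its interval. The plant then has the form $G_\theta=(N_0+a\theta)/(D_0+c\theta)$, with $\theta\in[0,1]$ and $\rho(a,c)=0$. In the proof of Lemma 5 take $\Delta=1$ and $x=\theta$. Then $\Theta$ is a constant unitary matrix, so $\sigma_1(\hat G)=\max\{\sigma_1(G_0),\sigma_1(G_1)\}$. By Lemma 3 this bounds $\sigma_1(G_\theta)$. Repeat for each coefficient. ∎

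**Example 1** (the index must be enlarged). Fix $D=(1+s)^{2m}$. Let $N$ be even, with its coefficient of $s^{2i}$ between $0$ and $(-1)^i\binom mi$. The Kharitonov plants are $0$ and $\big(\frac{1-s}{1+s}\big)^m$, so $\sigma_{m+1}(P_\mu)=0$ for every $\mu$. The member $1/(1+s)^{2m}$ has $\sigma_{2m}>0$.

Thus 256 in (8) cannot be replaced by a number below 2, whatever replaces 9. The same example shows that the coefficient 2 in Lemma 5 is optimal.

**Example 2** (the level must be enlarged). Let
$$P=\frac{(1+s)^4+q_0+q_2s^2}{(1+s)^5},\qquad|q_0|\le\varepsilon,\quad|q_2|\le5\varepsilon .$$
At $q=0$ the time-domain Hankel operator has kernel $e^{-t-t'}$. Its only nonzero eigenvalue is $\frac12$, with unit eigenvector $\sqrt2e^{-t}$. Adding a small real stable function $F$ changes this eigenvalue by $-2F'(1)$ to first order. Hence
$$\sigma_1(P)=\frac12+\frac{5q_0+q_2}{32}+O(\varepsilon^2).$$
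The linear term vanishes at the Kharitonov vertices $\pm(\varepsilon,-5\varepsilon)$, but equals $5\varepsilon/16$ at $(\varepsilon,5\varepsilon)$. So 9 cannot be replaced by 1, in contrast to the situation for the $H_\infty$ norm.

## 3 Some Extensions

### 3.1 Extension to Linear Fractional Families

Let $p=(p_1,\dots,p_d)$ range over a product of $d$ real interval polynomials, and fix complex polynomials $a_i,c_i$. In the setting of the generalized Kharitonov theorem [15], consider
$$\chi_p=c_0+\sum_{i=1}^dc_ip_i,\qquad T_p=\frac{a_0+\sum_{i=1}^da_ip_i}{\chi_p}.\tag{9}$$
Write $\chi_\mu,T_\mu$, for $1\le\mu\le4^d$, for the members in which every $p_i$ is a Kharitonov polynomial.

**Theorem 3.** *Suppose every $\chi_p$ is Hurwitz and every $T_p$ is proper. With $\rho=\max_{1\le i\le d}\rho(a_i,c_i)$,*
$$n_{3^d\gamma}(T_p)\le4^d\sum_\mu n_\gamma(T_\mu)+\frac{16^d-1}{3}\,\rho .$$

**Proof.** Decompose each $p_i$ by (1), and apply Lemma 5 in $2d$ rounds with the pairs $(a_i,c_i)$ and $(sa_i,sc_i)$. Before round $l$ there are $2^{l-1}$ terms, each with coefficient $2^{l-1}$. That round therefore adds at most $4^{l-1}\rho$. Summing over $l=1,\dots,2d$ gives the stated constant. ∎

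**Example 3** (the additive term is needed). For $0<\tau<\sqrt3/2$ put
$$D_0=(1+s)^{3m},\qquad D_1=\big((1+s)^m+\tau(1-s)^m\big)^3,\qquad G_\lambda=\frac{D_0}{D_0+\lambda(D_1-D_0)},\quad\lambda\in[0,1].$$
This is (9) with $d=1$ and $\rho\le6m$. With $b=(1-s)/(1+s)$,
$$G_\lambda=f_\lambda(b^m),\qquad f_\lambda(z)=\frac1{1-\lambda+\lambda(1+\tau z)^3}.$$
Since $|\arg(1+\tau z)|<\pi/3$ on the closed unit disc, all members are stable. Both endpoints have $H_\infty$ norm below 420, so their counts $n_{420}$ vanish.

At $\tau=\sqrt3/2$, the function $(1+\tau z)^3$ takes the value $-1/8$ on the unit circle. As $\tau$ increases to this value, the Taylor coefficients of $f_{8/9}-1$ therefore have unbounded $\ell^2$ norm, and their Hankel matrix has unbounded norm. The Hankel operator of $f(b^m)$ is unitarily equivalent to $m$ copies of the Hankel matrix of $f$. Hence $\sigma_m(G_{8/9})\to\infty$. Whatever the other constants, the additive term in Theorem 3 must grow linearly with $\rho$.

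### 3.2 Extension to Unstable Families

Let $\nu(p)$ be the number of roots of $p$ in the closed right half plane, with multiplicity. The next lemma rests on the classical Cauchy index count [16].

**Lemma 6.** *Let $x,\Delta$ be as in Lemma 5. Suppose the complex polynomials $D_y=D_0+cy$, for $y\in\{0,x,\Delta\}$, all have degree $n$. Then*
$$\nu(D_x)\le\nu(D_0)+\nu(D_\Delta)+\ell(c).$$

**Proof.** First suppose that $c$ is real on the imaginary axis. Then $D_y(j\omega)=h_y(\omega)+jg(\omega)$ with real polynomials $h_y,g$. Here $g$ does not depend on $y$, and $h_x(\omega)$ lies between $h_0(\omega)$ and $h_\Delta(\omega)$.

Add the same small complex polynomial $\eta$, of degree at most $n$, to all three $D_y$. This preserves the structure just described and cannot increase $\nu(D_0)$ or $\nu(D_\Delta)$. For small $\varepsilon>0$ and all $\eta$ near $D_x(s-\varepsilon)-D_x(s)$, it preserves $\nu(D_x)$. Choosing such an $\eta$ generically, we may assume that no $D_y$ vanishes on the axis, that $\deg g=n$, and that the real zeros $\omega_1,\dots,\omega_m$ of $g$ are simple.

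The argument of $D_y(j\omega)$ increases by $\pi(n-2\nu(D_y))$ along the real line. Counting crossings of the real axis shows that this increase also equals $\pi\sum_i\operatorname{sgn}\big(g'(\omega_i)h_y(\omega_i)\big)$. Hence
$$\nu(D_y)=\frac{n-m}2+\#\{i:g'(\omega_i)h_y(\omega_i)<0\}.$$
An index counted for $y=x$ is counted for $y=0$ or for $y=\Delta$. Thus $\nu(D_x)\le\nu(D_0)+\nu(D_\Delta)$.

For general $c\neq0$, write $c=c'c''$, where $c''$ is real on the axis and contains exactly the imaginary roots of $c$. Apply the case just proved to $(c')^\sim D_y$, and use $\nu((c')^\sim)=\ell(c)$. ∎

**Theorem 4.** *If the family $\chi_p$ in (9) has fixed degree, then*
$$\nu(\chi_p)\le\sum_\mu\nu(\chi_\mu)+(4^d-1)\max_{1\le i\le d}\ell(c_i).$$
*In particular, every member $p$ of a real interval polynomial of fixed degree, with Kharitonov polynomials $K_1,\dots,K_4$, satisfies*
$$\nu(p)\le\nu(K_1)+\nu(K_2)+\nu(K_3)+\nu(K_4).\tag{10}$$

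**Proof.** Apply Lemma 6 in $2d$ rounds. It is used $1+2+\dots+2^{2d-1}=4^d-1$ times. ∎

**Remark.** Let $F$ be a binary form such that $F(N,D)$ has fixed degree on $\Gamma_N\times\Gamma_D$. Each linear factor then has fixed degree, and Theorem 4 applies to it with no additive term. So $\nu(F(N,D))$ is at most the sum of its sixteen vertex values. The case in which all sixteen vanish is Theorem 1 of [6].

**Theorem 5.** *For any nonnegative integers $k_1,\dots,k_4$, there is a real interval polynomial of fixed degree with $\nu(K_i)=2k_i$ that has a member attaining equality in (10).*

**Proof.** Label the Kharitonov polynomials by $(\alpha,\beta)\in\{\pm1\}^2$. The one labelled $(\alpha,\beta)$ maximizes $\alpha\operatorname{Re}p(j\omega)$ and $\beta\operatorname{Im}p(j\omega)$ for $\omega>0$. Form a list $(\alpha_l,\beta_l)$, $1\le l\le m=\sum k_i$, in which the label of $K_i$ occurs $k_i$ times.

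Put
$$f_l(z)=(1+z^2)(1+z)^{m_l},\qquad t_l=\sum_{i<l}\deg f_i,\qquad F_l(z)=z^{t_l}f_l(z).$$
Since $F_l'(j)=2j^{t_l+1}(1+j)^{m_l}$, we can choose $m_l\in\{1,3,5,7\}$ successively so that $-F_l'(j)$ is a positive multiple of $\alpha_l+j\beta_l$. For $R>1$ let
$$p_R(s)=\prod_lf_l(s/R^l),\qquad C_l=\prod_{i<l}R^{(l-i)\deg f_i}.$$
Then $p_R(R^lz)/C_l\to F_l(z)$ as $R\to\infty$. The roots $\pm jR^l$ of $p_R$ are simple, and all its other roots are negative.

Let $e_l$ and $o_l$ be the even and the odd monomial among $\pm C_l(s/R^l)^{t_l+1}$ and $\pm C_l(s/R^l)^{t_l+2}$, with signs such that $e_l(jR^l)=C_l$ and $o_l(jR^l)=jC_l$. The sequence $\log_RC_i$ is convex, with slope $t_l$ just before $i=l$ and slope at least $t_l+3$ just after. Hence $e_l(jR^i)/C_i$ and $o_l(jR^i)/C_i$ tend to zero for $i\ne l$.

Consider the interval polynomial
$$p_R+\sum_l(u_le_l+v_lo_l),\qquad \alpha_lu_l,\ \beta_lv_l\in[-2\varepsilon,\varepsilon].$$
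In the variable $z=s/R^l$, the first-order displacement of the root $z=j$ tends to $-(u_l+jv_l)/F_l'(j)$ as $R\to\infty$. Its real part is a positive multiple of $\alpha_lu_l+\beta_lv_l$. At a corner of the box this sum is $2\varepsilon$, $-\varepsilon$ or $-4\varepsilon$.

Fix $R$ large and then $\varepsilon$ small. At each corner, the $l$-th pair of roots is unstable exactly when $\alpha_lu_l=\beta_lv_l=\varepsilon$, and the remaining roots are stable. The polynomial $K_i$ meets this condition for exactly $k_i$ indices. One corner meets it for all $m$ indices. ∎

## 4 Some Applications

Theorem 1 gives guarantees for model reduction that are computed from the Kharitonov plants alone.

**Theorem 6.** *Assume the hypothesis of Theorem 1, and let $k\ge0$.*

*(i) If each $P_\mu$ has a stable model of order at most $k$ with Hankel-norm error at most $\varepsilon$, then each member has a stable model of order at most $256k$ with Hankel-norm error at most $9\varepsilon$.*

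*(ii) Each member $P$ has a stable model $R$ of order at most $256k$ with*
$$\|P-R\|_\infty\le144\sum_\mu\sum_{i>k}\sigma_i(P_\mu).$$

**Proof.** Part (i) follows from (8) and Lemma 2.

For (ii), Glover [8] showed that a stable $P$ has, for each $m$, a stable model of order at most $m$ with $H_\infty$ error at most $\sum_{i>m}\sigma_i(P)$. By (7),
$$\sum_{i>256k}\sigma_i(P)=9\int_0^\infty\big(n_{9\gamma}(P)-256k\big)_+\,d\gamma
\le144\sum_\mu\int_0^\infty\big(n_\gamma(P_\mu)-k\big)_+\,d\gamma .$$
The last integral equals $\sum_{i>k}\sigma_i(P_\mu)$. ∎

Next, connect identical copies of a strictly proper interval plant $P=N/D$ through a constant square matrix $A$. The plant need not be stable. The characteristic polynomial and the full transfer matrix of the network are
$$\chi=\det(DI-NA),\qquad T=N(DI-NA)^{-1}.$$
These are polynomial matrix families of the kind studied in [6]. Write $\chi_\mu,T_\mu$ for their values at the Kharitonov plants.

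**Theorem 7.** *Suppose $\chi_1,\dots,\chi_{16}$ are Hurwitz. Then every network in the family is stable, and the following hold for any number of blocks.*

*(i) If $A$ is normal, then $n_{9\gamma}(T)\le16\sum_\mu n_\gamma(T_\mu)$.*

*(ii) For arbitrary $A$ and constant matrices $L,M$ of compatible sizes,*
$$\sum_i\sigma_i(LTM)^2\le\sum_\mu\sum_i\sigma_i(LT_\mu M)^2 .$$

**Proof.** We have $\chi=\prod_l(D-z_lN)$, where the $z_l$ are the eigenvalues of $A$. Stability follows from Theorem 4, or from [6].

If $A$ is normal, a constant unitary matrix takes $T$ to $\operatorname{diag}\big(N/(D-z_lN)\big)$. Apply Theorem 3, with $d=2$ and $\rho=0$, to each entry and add. This proves (i).

For (ii), let $G$ be stable, and let $g$ be the impulse response of its strictly proper part. Plancherel's theorem gives the area formula (compare [17])
$$\sum_i\sigma_i(G)^2=\int_0^\infty t\,\|g(t)\|_F^2\,dt=\frac1\pi\iint_{\operatorname{Re}s>0}\|G'(s)\|_F^2\,d^2s .$$
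Here $LTM=\Phi\circ P$, with $\Phi(w)=Lw(I-wA)^{-1}M$. Since $\chi$ is Hurwitz, $N$ and $D$ have no common root in the closed right half plane. So, for almost every $w$, the plant takes the value $w$ exactly $\nu(N-wD)$ times in the open right half plane. Changing variables gives
$$\sum_i\sigma_i(LTM)^2=\frac1\pi\iint_{\mathbf C}\|\Phi'(w)\|_F^2\;\nu(N-wD)\,d^2w .$$
For $w\ne0$ the family $N-wD$ has fixed degree. Theorem 4 bounds the integrand by the sum of the sixteen vertex integrands. ∎

## 5 Sensitivity Functions under Dynamic Controllers

Let a strictly proper interval plant, not necessarily stable, be placed in negative feedback with a fixed proper controller $N_c/D_c$ of order $r$. Put
$$\chi=DD_c+NN_c,\qquad S=\frac{DD_c}{\chi},\qquad \ell=\max\{\ell(N_c),\ell(D_c)\}\le r .$$
For general controllers, stability of the sixteen vertex loops does not imply robust stability. The next theorem bounds what the vertices can miss in terms of the controller alone.

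**Theorem 8.** *Every closed loop satisfies*
$$\nu(\chi)\le\sum_{\mu=1}^{16}\nu(\chi_\mu)+15\,\ell .$$
*If $\chi$ is Hurwitz for every member, then also*
$$\sigma_{256k+170\ell+1}(S)\le9\max_\mu\sigma_{k+1}(S_\mu)\qquad(k\ge0).$$

**Proof.** Strict properness makes the degree of $\chi$ constant, so the first inequality is Theorem 4 with $d=2$.

For the second, the pairs $(a_i,c_i)$ attached to $N$ and $D$ in (9) are $(0,N_c)$ and $(D_c,D_c)$. Both have $\delta=0$, so $\rho=2\ell$. Theorem 3 gives
$$n_{9\gamma}(S)\le16\sum_\mu n_\gamma(S_\mu)+170\,\ell .$$
Take $\gamma=\max_\mu\sigma_{k+1}(S_\mu)$. ∎

**Remark.** For unity feedback, the setting of Theorem 5 of [6], we have $\ell=0$. Stability of the vertex loops is then the only stability hypothesis needed, and (8) holds with $S$ in place of $P$.

## 6 Conclusions

The sixteen Kharitonov plants of a stable interval plant bound all Hankel singular values of all its members, up to a constant factor in size and a constant factor in index. Both factors are necessary, and neither depends on the order. Under a robustly stabilizing controller, the same holds for the sensitivity function of a strictly proper interval plant, with an index shift governed by the controller. The vertices also bound the number of unstable roots, sharply so for a single interval polynomial of fixed degree.

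The values 9 and 256 are not claimed to be optimal, and (8) is informative only when $256k$ is below the plant order. For networks with non-normal coupling, only the sum of squares of the Hankel singular values has been compared with its vertex values.
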